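# Single File in the Mist: Polynomial Lower Bounds for FIFO Buffering with Limited Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Scalosub studied a buffer of size $B$ in which up to $M$ packets per cycle reveal their work (at most $W$) and profit (at most $V$) only when first processed. Their $O(M\log V\log W)$-competitive algorithm may fill the buffer with packets that it has parsed and then suspended. We show that this cannot be improved to a FIFO or run-to-completion algorithm. Every randomized algorithm of either kind has competitive ratio $\Omega(W^{1/3})$ once $B\ge W^{1/3}$, even when $M=V=1$.

More generally, we study algorithms that may serve only the $k$ oldest packets. We determine their optimal ratio up to a logarithmic factor for all parameters, and up to a constant factor when $B/k$ is large. For FIFO we also determine it up to a constant factor when $W$ is large, and for all parameters when profits are uniform.

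## 1. Introduction

A network element often has to parse a packet to learn how much processing it needs and what it is worth. Cohen and Scalosub [1] modeled this with a priority queue in which parsing and other work share one processor. They proved a lower bound of $\Omega(\min\{M,VW\})$, and gave an $O(M\log V\log W)$-competitive algorithm, SA, for $V,W>1$.

They also identified a scheduling dilemma: finish the current packet, or suspend it and parse a new one? SA suspends, and may accumulate $B$ partly processed packets. Network processors, however, commonly run packets to completion, and are often modeled as FIFO queues [2]. We ask how far the reliance on suspension can be reduced.

As an illustration, let all profits be 1, and let one unknown packet arrive per cycle for $B\sqrt w$ cycles, followed by $Bw$ quiet cycles. About $B$ randomly placed packets need $w$ cycles each, and the others need $W\gg w$. A priority queue parses every arrival and keeps all the short packets.

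A FIFO queue cannot parse while it holds a short packet. It finishes at most $B/\sqrt w$ short packets during the burst. The $B$ unparsed packets it may hold afterwards contain about $B/\sqrt w$ more. Long packets yield about $Bw/W$. For $w=W^{2/3}$ and $B\ge W^{1/3}$, the queue loses a factor of order $W^{1/3}$.

### 1.1 System Model

We use the model of [1]. Each cycle has a transmission step, an arrival step in which packets may be admitted or dropped, and a processing step in which one packet receives one unit of work. The buffer holds $B\ge2$ packets.

A *$(w,v)$-packet* needs $w\in\{1,\dots,W\}$ units of work, and yields profit $v\in\{1,\dots,V\}$ when transmitted. Both $V$ and $W$ are powers of 2. A *$K$-packet* shows $(w,v)$ on arrival. A *$U$-packet* shows it only after its first unit of work, which *parses* it. Each cycle brings any number of $K$-packets and at most $M\ge1$ $U$-packets. We regard the latter as occupying some of $M$ *slots*.

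An algorithm has *depth* $k$, where $1\le k\le B$, if it only ever processes one of the $k$ oldest packets in its buffer. It may drop any packet. Depth 1 is FIFO with push-out, and depth $B$ is the model of [1]. A packet among the $k$ oldest stays there until it leaves, so the buffer holds at most $k$ parsed $U$-packets.

Let $c_k$ be the optimal competitive ratio of randomized depth-$k$ algorithms that know $M,V,W,B$. The adversary is oblivious, and the benchmark OPT is clairvoyant and unrestricted.

Algorithms may idle. Idling can be removed without increasing depth: simulate the algorithm, copy its admissions and drops, and serve the oldest packet whenever it idles or serves a packet that is already finished.

Logarithms are binary unless a base is shown, and all hidden constants are absolute.

### 1.2 Related Work

The closest work is [1], which also appears in Cohen's thesis [3]. Its lower bound hides good packets among bad ones, as ours do. That bound is constant for $M=1$ and does not depend on the service order.

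FIFO queues with *known* heterogeneous work were studied by Kogan et al. [2] and by Azar and Gilon [4]. The latter give a 2-competitive algorithm for uniform profits. For general profits they prove a randomized lower bound of $\Omega(\log\kappa/\log\log\kappa)$, where $\kappa$ bounds the work or the profit. Priority queues with both characteristics known are treated in [5]. Azar, Cohen and Gamzu [6] study unit-work packets whose profit stays hidden until service. To our knowledge, the combination of hidden work with a restricted service order has not been analyzed competitively.

We borrow several tools. Randomly stopped, nested sequences of geometrically growing value come from lower bounds for online scheduling [4, 7, 8]. Classify-and-randomly-select is from [9], and its combination with fill and flush phases is from [1]. Exponential prices are from [10], and filtering requests before accepting them at random is used in [11].

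### 1.3 Our Contribution

Define
$$
\Phi=\begin{cases}(MVW)^{1/3}& V^2\le MW,\\[2pt] \min\Big\{MW,\sqrt{MW\log\frac{2V^2}{MW}}\Big\}& V^2>MW,\end{cases}
\qquad \Psi=\min\{VW,\;M+\Phi\}.
$$
In Section 2 we prove, for all parameters, that
$$c_k=\Omega(\min\{\Psi,\;M+B/k\}).$$
In Section 4 we show that this is tight up to a factor $O(\log 2W)$ for $k\ge2$, and $O(\log 2VW)$ for $k=1$. **For $B\ge k\Psi$ we obtain $c_k=\Theta(\Psi)$.** When $M\le W$, this ratio passes through four regimes.

| Maximal profit | Order of $\Psi$ |
|---|---|
| $V\le M^2/W$ | $M$ |
| $M^2/W\le V\le\sqrt{MW}$ | $(MVW)^{1/3}$ |
| $\sqrt{MW}\le V\le 2^{MW}$ | $\sqrt{MW\log(2V^2/(MW))}$ |
| $V\ge 2^{MW}$ | $MW$ |

A second construction handles FIFO with small buffers. Define
$$
N=M+B,\qquad \gamma=\lceil N/B\rceil,\qquad h=1+\lfloor\log_\gamma V\rfloor,\qquad \Gamma=Nh\,(1+\log_{NV}W).
$$
**For $W\ge3hN^3$ we obtain $c_1=\Theta(\Gamma)$.** For constant $B$ this is $\Theta(M(1+\log_N(VW)))$, so under FIFO the factor $M$ necessarily multiplies a logarithm. For uniform profits, the two constructions determine $c_1$ up to a constant factor for all $M,W,B$.

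The polynomial loss needs both hidden information and a restricted service order. With $K$-packets alone, FIFO admits ratio $O(\log 2W)$ (Lemma 13). With $M=1$ and unrestricted order, SA is polylogarithmically competitive.

## 2. Lower Bounds

We use Yao's principle. The input consists of $n$ independent *rounds* with a fixed arrival pattern. Suppose OPT expects at least $na$, while every deterministic algorithm of the given kind expects at most $nb+O_n(1)$. Letting $n\to\infty$ gives the lower bound $a/b$, even if the definition of competitiveness allows an additive constant.

All packets in this section are $U$-packets. Each is either *good* or *junk*, and junk packets are $(W,1)$-packets. An input of $t$ cycles yields at most $t/W+B$ from junk. A *burst* consists of $T$ cycles with $M$ arrivals each.

### 2.1 Large buffers

**Lemma 1.** *Let $w\le W$ and $L\le Mw$ be positive integers, and suppose $u=V/2^{L-1}\ge1$. Then*
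$$c_k\ge\frac1{32}\min\Big\{\sqrt{MwL},\ \frac Bk,\ \frac{uW}{w}\Big\}.$$

*Proof.* Set
$$T=\Big\lceil B\sqrt{w/(ML)}\Big\rceil,\qquad \rho=\frac B{MT}\le\sqrt{\frac{L}{Mw}}\le1 .$$
A round has $L$ consecutive bursts, followed by $Bw$ cycles without arrivals. Mark each packet independently with probability $\rho$. Independently draw $I\in\{1,\dots,L\}$ with $\Pr[I\ge i]=2^{1-i}$. The marked packets of each burst $i\le I$ are good $(w,2^{i-1}u)$-packets. All other packets are junk.

An offline policy keeps up to $B$ good packets of burst $I$, and finishes them within the round. The number of marks in a burst has mean $B$, so by Lemma 10 it keeps at least $B/2$ in expectation. Since $\Pr[I=i]\ge2^{-i}$, its expected profit per round is at least $LuB/4$.

Fix a deterministic depth-$k$ algorithm, a round, and the input in all other rounds. Let $X_i^{(j)}$ be the number of good packets of burst $i$ that are ever transmitted when $I=j$. We use the same marks for all $j$.

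First consider the run with $I=L$. At most $LT/w$ good packets of this round are finished by the end of its last burst. At that time the buffer holds at most $k$ parsed packets and at most $B$ unparsed ones. Given the history, each unparsed packet of this round is marked with probability $\rho$. Hence
$$\sum_{i=1}^L \mathbb E X_i^{(L)}\le LT/w+k+\rho B. \tag{1}$$

Next let $i\le j<L$. The runs with $I=j$ and $I=L$ coincide until a packet of one of the bursts $j+1,\dots,L$ is first processed. If that happens, the packet is among the $k$ oldest, so at most $k-1$ packets of burst $i$ remain. Therefore
$$X_i^{(j)}\le X_i^{(L)}+k-1. \tag{2}$$

We have $\Pr[I\ge i]\cdot2^{i-1}u=u$. By (1) and (2), the expected profit from the good packets of a round is at most
$$u\sum_{i=1}^L\big(\mathbb EX_i^{(L)}+k-1\big)\le u\,(LT/w+\rho B+2kL).$$
Junk adds at most $(LT+Bw)/W\le uLT/w+Bw/W$ per round. Dividing the total by $LuB/4$ gives
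$$
\frac1{c_k}\le4\left[\frac{2T}{Bw}+\frac{B}{MTL}+\frac{2k}B+\frac w{uW}\right]
\le4\left[\frac3{\sqrt{MwL}}+\frac{4k}B+\frac w{uW}\right].\qquad\square
$$

We also need the bound of [1], and include its short argument.

**Proposition 2** ([1]). *Every randomized algorithm has ratio at least $\min\{M,VW\}/4$.*

*Proof.* Send $M$ packets in each of $n$ cycles. Each is independently a good $(1,V)$-packet with probability $1/M$, and junk otherwise. OPT expects at least $nV/2$. An online algorithm parses at most $n+B$ packets, so it expects at most $(n+B)V/M+n/W+B$. $\square$

**Theorem 3.** *For all parameters, $c_k=\Omega(\min\{\Psi,\,M+B/k\})$.*

*Proof.* The claimed bound is at most $\min\{VW,M\}+\min\{VW,\Phi,B/k\}$. Proposition 2 handles the first term, so consider the second.

Suppose $V^2\le MW$, and let $x=(V^2W^2/M)^{1/3}\le W$. If $x<1$, then $M>VW$ and Proposition 2 suffices. Otherwise apply Lemma 1 with $L=1$ and $w=\lfloor x\rfloor$. Then $\sqrt{Mw}\ge\Phi/\sqrt2$ and $VW/w\ge\Phi$.

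Suppose $V^2>MW$, and let $y=\log(V^2/(MW))$. Take $w=W$ and $L=\min\{MW,\,1+\lfloor y/3\rfloor\}$. Since $L\,4^{L-1}\le8^{L-1}\le2^y$, we have $u\ge\sqrt{MWL}$. Since $1+\lfloor y/3\rfloor\ge(1+y)/4$, we have $\sqrt{MWL}\ge\Phi/2$. Lemma 1 gives the claim. $\square$

For $L=1$, inequality (2) is not needed, and (1) uses only the bound on the number of parsed packets. Taking $L=1$ in both cases above gives the following.

**Corollary 4.** *A randomized algorithm that serves packets in any order, but never holds more than $k$ parsed $U$-packets, has ratio*
$$\Omega\Big(\min\Big\{VW,\ M+\min\big\{B/k,\ (MVW)^{1/3},\ \sqrt{MW}\big\}\Big\}\Big).$$

Run-to-completion algorithms are the case $k=1$, even if they may abort packets.

The loss is not an artifact of OPT's clairvoyance. For $M=L=1$, an online priority queue matches the offline policy of Lemma 1 by parsing arrivals at once and keeping up to $B$ good ones.

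### 2.2 Small buffers

The next construction uses two densities of good packets. OPT profits from *sparse* bursts. A FIFO algorithm that finds a good packet cannot tell a sparse burst from a *dense* one. If the burst is dense, serving the packet makes the algorithm miss the better bursts that follow.

We use the following facts, which hold because $M\ge1$ and $B\ge2$:
$$2\le\gamma\le 2N/B,\qquad \gamma-1\le N/B,\qquad \gamma(B+1)\le3N,\qquad \gamma^{h-1}\le V<\gamma^h.$$

**Theorem 5.** *If $W\ge3hN^3$, then $c_1=\Omega(\Gamma)$.*

*Proof.* Set
$$T=\lceil BN/M\rceil\le N^2,\qquad Z=4NV,\qquad m=1+\Big\lfloor\log_Z\frac{W}{3hN^3}\Big\rfloor.$$
Since $3hN^3\le Z^3$, we have $m\ge\max\{1,\log_ZW-3\}=\Omega(1+\log_{NV}W)$. It therefore suffices to prove $c_1=\Omega(Nhm)$.

*The tree.* Build a rooted tree with levels $0,\dots,hm-1$. A node $z$ at level $jh+i$, where $0\le i<h$, has
$$v_z=\gamma^i,\qquad w_z=hT\,Z^{m-1-j}.$$
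An internal node has one child if $i<h-1$, and $\gamma^h$ children if $i=h-1$. In both cases
$$\sum_{y\text{ child of }z}v_y=\gamma v_z. \tag{3}$$
The root has $w_{\rm root}\le W/(3N)$, so all these values are legal.

*The arrival pattern.* The *block* of $z$ begins with a burst of its own. If $i<h-1$, the child's block follows immediately. Otherwise, each child $y$ in turn receives a *period* of $(B+1)w_y$ cycles. This period starts with the block of $y$ and has no other arrivals. A round is one such period for the root.

The block of $z$ lasts at most $w_z$ cycles. For $j=m-1$, its length is at most $hT=w_z$. For $j<m-1$, put $w'=w_z/Z\ge hT$. The length is then at most
$$hT+\gamma^h(B+1)w'\le(1+3NV)w'\le w_z.$$

*The packets.* The root is *active*. An active node is independently *dense* with probability $1/\gamma$, and *sparse* otherwise. The children of a node are active exactly when it is dense.

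Each packet in the burst of $z$ is independently a good $(w_z,v_z)$-packet with probability $1/B$ if $z$ is dense, and with probability $1/N$ if $z$ is sparse. All other packets, including those of inactive nodes, are junk.

*The offline profit.* Keep up to $B$ good packets from every sparse node. To see that this is feasible, let $z$ be sparse at level $jh+i$, and let $y$ be its ancestor at level $jh$, possibly $z$ itself. The subtree of $y$ contains no other sparse node. The kept packets arrive in the first $w_y=w_z$ cycles of the period of $y$, so they can be finished within that period.

A sparse burst has $MT/N\ge B$ good packets in expectation, so at least $B/2$ are kept in expectation (Lemma 10). By (3), the expected sum of $v_z$ over the active nodes of any level is 1. Hence OPT expects at least $hmB/4$ per round.

*The online profit from dense nodes.* Fix a deterministic FIFO algorithm. Once it processes a packet of a proper descendant of $z$, no packet of $z$ remains. Thus the fate of the packets of $z$ does not depend on the random choices made below $z$.

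Condition on $z$ being active, and on all random choices outside its subtree. We claim that the expected profit from good packets of dense nodes in this subtree is at most $2v_z/\gamma$. We use induction from the leaves. It suffices to prove the bound $2v_z$ given that $z$ is dense.

Let $E$ be the event that a good packet of $z$ is transmitted. It is determined by the burst of $z$.

- Suppose $E$ fails. Condition on the burst of $z$, and apply the induction hypothesis to each child. By (3), the expected profit is at most $\sum_y2v_y/\gamma\le2v_z$.
- Suppose $E$ holds, and stop when the first good packet of $z$ is finished. It took $w_z$ cycles, so the whole block has arrived. No packet of a proper descendant has been parsed, and the other buffered packets, fewer than $B$, are unparsed. Consider one that belongs to a node $y$ at distance $d\ge0$ below $z$. Given the history, it is a good packet of a dense node with probability $\gamma^{-d}/B$. Also $v_y\le\gamma^dv_z$. The expected profit is therefore at most $v_z+B\cdot v_z/B=2v_z$.

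This proves the claim. In particular, dense nodes yield at most $2/\gamma$ per round.

*The online profit from sparse nodes.* Under the same conditioning, the algorithm acts on the burst of $z$ as a decision tree that asks which packets are good. The tree is the same whether $z$ is dense or sparse. Its leaf determines how many good packets of $z$ are transmitted.

The tree makes at most $T+B\le3BN/M$ queries. Consider a leaf with $s\ge1$ good answers among $r$ queries. Its probability in the sparse case, divided by its probability in the dense case, is
$$
\Big(\frac BN\Big)^s\Big(\frac{1-1/N}{1-1/B}\Big)^{r-s}\le\frac BN\Big(1+\frac{2M}{BN}\Big)^{r}\le e^6\,\frac BN .
$$
An active node is $\gamma-1\le N/B$ times as likely to be sparse as to be dense. Summing over all nodes, sparse nodes yield at most $e^6$ times the expected profit from dense nodes.

Finally, junk yields at most $(B+1)w_{\rm root}/W\le1/\gamma$ per round. The algorithm thus expects at most $(3+2e^6)/\gamma$ per round. Hence $c_1=\Omega(hmB\gamma)=\Omega(Nhm)$. $\square$

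## 3. Algorithmic Concepts

**Sample before parsing.** In Lemma 1, unparsed packets compete for space while a good packet is served. An algorithm that aims at ratio $R$ can afford to admit only a $1/R$ fraction of the arrivals. Its buffer then covers $BR/M$ cycles of traffic.

**Ration the processor.** A FIFO algorithm must decide on a parsed packet without seeing those behind it. We give each class of packets a quota, and check that all quotas fit in the time bought by sampling.

**Nominate, then toss a coin.** An algorithm that is serving a packet cannot see new ones. With a small buffer, we select candidates by a pricing rule and serve only a random few. The processor is then free at any given time with probability at least $1/2$.

## 4. Competitive Algorithms

### 4.1 Description of the Algorithms

Each final algorithm picks one of at most three procedures uniformly at the start. If every packet of OPT is covered by some procedure, this costs a factor of at most 3. Procedures reject all packets not mentioned in their description. Write $\hat x$ for the smallest power of 2 that is at least $x$.

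**Greedy** admits any packet whenever there is room, and finishes packets in arrival order.

**Known** picks $\omega$ uniformly from $\{1,2,4,\dots,W\}$. It divides time into frames of $B\omega$ cycles, and makes either the odd or the even frames *active*, at random. In an active frame it retains the $B$ most profitable $K$-packets with $\hat w=\omega$. It finishes them in order during the next frame.

**Thin** uses the parameters
$$d=\lceil(M+\Phi)/M\rceil,\qquad R=Md,\qquad Q=\lceil2B/R\rceil.$$
A packet is *short* if $w\le d$, and *cheap* if $v\le Rw/W$. It is *critical* if it is neither, and its *class* is then $(\hat w,\hat v)$.

1. Divide time into frames of $Bd$ cycles. Make every 42nd frame active, with a uniformly random offset.
2. Split each active frame into $B$ groups of $d$ cycles. In each group, independently choose one of its $R$ slots uniformly, and admit the packet in it, if any.
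3. During the next 41 frames, parse the admitted packets in order. Finish a packet if it is short, or if it is critical and fewer than $Q$ packets of its class from this frame have been finished. Otherwise drop it.

The next two procedures *scan*. A cycle is *free* if no earlier packet is being kept. In a free cycle they choose a uniform slot and parse its packet, if any. They then either run that packet to completion or drop it.

**Price** lets $J(p)$ be the $w(p)$ consecutive cycles starting with the arrival of $p$. Let $\ell(s)$ count the previously *nominated* packets $p$ with $s\in J(p)$. The price of cycle $s$ is
$$\pi(s)=(\gamma^{\ell(s)}-1)/W.$$
A parsed packet is nominated if $v(p)\ge\sum_{s\in J(p)}\pi(s)$. A nominated packet is run with probability $1/(2C)$, where $C=1+\log_\gamma(VW+1)$.

**Select** picks uniform integers $0\le i<h$ and $0\le j\le\log_BW$. It runs a parsed packet exactly when $\gamma^i\le v<\gamma^{i+1}$ and $B^j\le w<B^{j+1}$.

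All the procedures above are FIFO. The last one has depth $k\ge2$.

**Keep** picks $\omega$ and active frames as Known does, but its frames have $k\omega$ cycles. Let $q=1/\max\{M,\,3B/(k-1)\}$. In each cycle of an active frame it chooses at most one slot, each with probability $q$, and parses its packet. It retains the $k-1$ most profitable parsed packets with $\hat w=\omega$, and finishes them during the next frame.

### 4.2 Performance Analysis

The following statements are proved in the appendix.

**Theorem 6.** *If $B\ge\Psi$ or $\Psi=VW$, then $c_1=O(\Psi)$.*

**Theorem 7.** *For all parameters, $c_1=O(\Gamma)$.*

**Theorem 8.** *For $k\ge2$, $c_k=O((M+B/k)\log2W)$.*

**Corollary 9.**

- (a) *If $B\ge k\Psi$, then $c_k=\Theta(\Psi)$.*
- (b) *If $W\ge3hN^3$, then $c_1=\Theta(\Gamma)$.*
- (c) *If $V=1$, then for all $M,W,B$,*
$$c_1=\Theta\Big(\min\big\{W,\ M+(MW)^{1/3},\ (M+B)(1+\log_{M+B}W)\big\}\Big).$$
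- (d) *For all parameters, Theorem 3 is tight up to a factor $O(\log2W)$ if $k\ge2$, and $O(\log2VW)$ if $k=1$.*

## 5. Conclusions and Future Work

We can now say how far the suspension used by SA can be reduced. Let $g=M\log V\log W$, with $V,W>1$. By Theorem 8, depth $O(1+B/(M\log V))$ is enough for ratio $O(g)$. Conversely, suppose that
$$g=o\big(\min\{VW,\ (MVW)^{1/3},\ \sqrt{MW}\}\big).$$
By Corollary 4, every $O(g)$-competitive algorithm must then be able to hold $\Omega(B/g)$ parsed packets. In this range, no fixed amount of storage for suspended packets suffices for all buffer sizes.

A logarithmic gap remains outside the ranges of Corollary 9(a)–(c). It would also be interesting to find the optimal ratio for algorithms that run packets to completion but may start them in any order.

## Appendix A. Preliminaries

An *OPT-packet* is a packet transmitted by a fixed optimal solution.

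**Lemma 10.** *Let $Y$ be a sum of independent Bernoulli variables with mean $\mu$. If $Q\ge\max\{1,\mu\}$, then $\mathbb E\min\{Y,Q\}\ge\mu/2$. If $\mu\ge Q\ge1$, then $\mathbb E\min\{Y,Q\}\ge Q/2$.*

*Proof.* For the first statement, use $\min\{y,Q\}\ge y-y^2/(4Q)$ and $\mathbb EY^2\le\mu+\mu^2\le2Q\mu$. For the second, lower the success probabilities until the mean is $Q$. $\square$

**Lemma 11.** *Among the OPT-packets that arrive in $t$ consecutive cycles, all but at most $B$ have total work at most $t$.*

*Proof.* Those not finished within these cycles are in OPT's buffer at the end. $\square$

**Lemma 12.** *For every $R>0$, the profit of OPT from packets with $v\le Rw/W$ is at most $2R$ times the profit of Greedy. In particular, Greedy is $2VW$-competitive.*

*Proof.* Every arrival falls in a maximal busy interval of Greedy. An interval in which Greedy finishes $n$ packets lasts at most $nW$ cycles. If Greedy rejects nothing in it, the arrivals have total work at most $nW$. Otherwise $n\ge B$, and by Lemma 11 the arriving OPT-packets have total work at most $nW+BW\le2nW$. In both cases, the OPT-packets with $v\le Rw/W$ are worth at most $2Rn$, while Greedy earns at least $n$. $\square$

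**Lemma 13.** *The profit of OPT from $K$-packets is at most $6\log2W$ times the expected profit of Known.*

*Proof.* By Lemma 11, at most $3B$ OPT-packets with $\hat w=\omega$ arrive in a frame. In an active frame, Known earns at least a third of the profit of the $K$-packets among them. A frame is active with probability $1/2$, and there are $\log 2W$ choices of $\omega$. $\square$

## Appendix B. Proof of Theorem 6

If $\Psi=VW$, use Lemma 12. Otherwise $B\ge\Psi=M+\Phi$. Then $\Psi\le R\le2\Psi$ and $Q\le4B/R$. We first show that Thin has enough time for its quotas.

**Proposition 14.** *The sum of $\hat w$ over all classes that contain a critical type is at most $10R^2/M=10Rd$.*

*Proof.* A critical type satisfies $\hat w<2w<2\hat vW/R$. Hence the classes with a given $\hat v$ contribute at most $\min\{2W,\,4\hat vW/R\}$.

If $V^2\le MW$, the total is at most $8VW/R$. This is at most $8R^2/M$, because $R^3\ge MVW$.

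Now let $V^2>MW$, and put $\lambda=\log(2V^2/(MW))\ge1$. If $\Phi=MW$, then $d\ge W$ and no type is critical. Otherwise $R^2\ge MW\lambda$. The values $\hat v\le R$ contribute at most $8W$ in total. If $V>R$, there are at most $1+\log(V/R)\le\lambda$ further values, and each contributes at most $2W$. The total is at most $10W\lambda\le10R^2/M$. $\square$

Thin admits at most $B$ packets per active frame. It spends at most $d$ cycles on each, except for the critical packets that it finishes. The total time is at most $Bd+Q\cdot10Rd\le41Bd$, so its buffer is empty before the next active frame.

Each short $U$-packet is transmitted with probability $1/(42R)$.

Next fix a class and a frame. Suppose $n$ critical OPT-packets of this class arrive in the frame as $U$-packets. Each has work greater than $d$, so Lemma 11 gives $n\le2B$. If the frame is active, the number $Y$ of them that are admitted is a sum of independent Bernoulli variables with mean $n/R\le Q$. Thin finishes at least $\min\{Y,Q\}$ packets of the class, each worth more than $\hat v/2$. By Lemma 10, it expects at least $n\hat v/(4R)$ from them, while OPT earns at most $n\hat v$.

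Thus Thin covers short and critical $U$-packets within a factor $168R$. Greedy covers cheap packets within a factor $2R$. Known covers $K$-packets within a factor $6\log2W$, which is $O(\Psi)$ because $\Psi\ge W^{1/3}$. A uniform choice among the three is $O(\Psi)$-competitive. $\square$

## Appendix C. Proof of Theorem 7

Since $\log(NV)\le\log N+h\log\gamma\le2hN$, we have $\log2W=O(\Gamma)$. Hence Known covers the $K$-packets. Let $O_U$ be the profit of OPT from $U$-packets.

**Lemma 15.** *Price earns at least $O_U/(12NC)$ in expectation.*

*Proof.* Let $G$ be the total profit of the nominated packets. Price expects at least $\mathbb EG/(2C)$.

When $p$ is nominated, every $s\in J(p)$ has $\pi(s)\le V$. Hence $\ell(s)\le C$ at all times. Cycle $s$ fails to be free only if some nominated $p$ with $s\in J(p)$ was chosen to run. By a union bound, each cycle is free with probability at least $1/2$.

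Nominating $p$ increases $\sum_s\pi(s)$ by
$$(\gamma-1)\Big(\sum_{s\in J(p)}\pi(s)+\frac{w(p)}W\Big)\le2(\gamma-1)v(p).$$
So the final prices $\pi^*$ sum to at most $2(\gamma-1)G$. An OPT-packet $p$ is in OPT's buffer throughout $J(p)$, so each cycle lies in at most $B$ of these intervals. Therefore
$$\sum_{p\text{ OPT-packet}}\ \sum_{s\in J(p)}\pi^*(s)\le2B(\gamma-1)G\le2NG. \tag{4}$$

Consider an OPT-packet $p$ that is a $U$-packet. Let $F_p$ be the event that it arrives in a free cycle. Let $A_p$ be the event that, in addition, $v(p)$ is at least the price of $J(p)$ at that time. Given $A_p$, the packet is nominated with probability $1/M$. Hence $\sum_pv(p)\Pr[A_p]\le M\,\mathbb EG$. Prices never decrease, so
$$v(p)\mathbf 1_{F_p}\le v(p)\mathbf 1_{A_p}+\sum_{s\in J(p)}\pi^*(s).$$
Summing over these packets, taking expectations and using (4) gives $O_U/2\le(M+2N)\,\mathbb EG\le3N\,\mathbb EG$. $\square$

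**Lemma 16.** *Select earns at least $O_U/(5Nh(1+\log_BW))$ in expectation.*

*Proof.* Fix the selected class, and let $S$ be the profit of Select. Consider the OPT-packets of this class that are $U$-packets. One that arrives in a free cycle is transmitted with probability $1/M$. Such packets are therefore worth at most $M\,\mathbb ES$ in expectation.

Every other such packet arrives while Select runs some packet $p$ of the class. By Lemma 11, at most $2B$ of them arrive during that run. Together they are worth at most $2B\gamma v(p)\le4Nv(p)$. Thus OPT earns at most $5N\,\mathbb ES$ from the $U$-packets of the class. Averaging over the classes completes the proof. $\square$

If $\gamma^h\ge\sqrt N$, then $\log(NV)\le3h\log\gamma$. This gives $C\le2+h+3h\log_{NV}W$, so Price covers the $U$-packets within a factor $O(\Gamma)$.

Otherwise $V<\gamma^h<\sqrt N$ and $B\ge N/\gamma>\sqrt N$. Then $NV<B^3$, so $\log_BW\le3\log_{NV}W$, and Select covers the $U$-packets within a factor $O(\Gamma)$. $\square$

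## Appendix D. Proof of Theorem 8

Keep never holds more than $k$ packets, so it has depth $k$. Fix $\omega$ and an active frame. For $\theta\in\{1,\dots,V\}$, let $n_\theta$ count the OPT-packets that arrive in the frame as $U$-packets with $\hat w=\omega$ and $v\ge\theta$. By Lemma 11, $n_\theta\le B+2k\le3B$.

The number $Y_\theta$ of these packets that Keep parses is a sum of independent Bernoulli variables with mean $qn_\theta\le k-1$. Keep transmits at least $\min\{Y_\theta,k-1\}$ packets of profit at least $\theta$ from this frame. Apply Lemma 10 and sum over $\theta$. Keep expects at least $(q/2)\sum_\theta n_\theta$, which is $q/2$ times OPT's profit from these packets.

Averaging over the parity and $\omega$, Keep covers the $U$-packets within a factor $(4/q)\log2W=O((M+B/k)\log2W)$. Known covers the $K$-packets. $\square$

## Appendix E. Proof of Corollary 9

Part (a) follows from Theorems 3 and 6, since $c_k\le c_1$. Part (b) follows from Theorems 5 and 7.

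For (c), we have $h=1$, and the claimed expression is $\min\{\Psi,\Gamma\}$. If $W\ge3N^3$, Theorem 5 gives the lower bound. Otherwise $\Gamma\le5N$, and Theorem 3 gives it.

For the upper bound, Theorems 6 and 7 suffice unless $B<\Psi=M+\Phi$. In that case $N\le2\Psi$, and we check that $\Gamma=O(\Psi)$. If $N\ge W^{1/4}$, then $\Gamma\le5N\le10\Psi$. Otherwise $\Gamma\le W^{1/4}\log2W=O(W^{1/3})=O(\Psi)$.

For (d), note that $h\le\log(NV)$, so $\Gamma\le N(h+\log W)\le N\log2VW$. By Theorems 7 and 8, $c_k$ is at most $M+B/k$ times the stated factor. If Theorem 6 applies, then also $c_k=O(\Psi)$. If it does not apply, then $M+B/k\le2\Psi$. In both cases, $c_k$ is within the stated factor of $\min\{\Psi,M+B/k\}$. $\square$
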